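# AN ELEMENTARY PROOF OF QUADRATIC CONVERGENCE FOR THE NEWTON METHOD OF SHAPE-PRESERVING SPLINE INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev, Qi, Qi, and Yin used nonsmooth analysis to show that the Newton-type method of Irvine, Marin, and Smith for shape-preserving interpolation converges locally at a quadratic rate when no second divided difference of the data is zero. We prove the same theorem in about a page, with no generalized derivatives and no abstract convergence theorem. The proof rests on one fact: a fixed piecewise linear function is nonzero and at most $\varepsilon$ in modulus only on a set of measure $O(\varepsilon)$. Under the same hypothesis, we also obtain a short proof that their damped method converges from every starting point, with a quadratic asymptotic rate. An example shows that the order two cannot be improved.

**Key words.** shape-preserving interpolation, splines, Newton's method, quadratic convergence

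**AMS subject classifications.** 41A29, 65D15, 90C25

## 1. Introduction

Let values $y_1,\dots,y_{N+2}$ be prescribed at nodes $a=t_1<\dots<t_{N+2}=b$. Among all interpolants in the Sobolev space $W^{2,2}[a,b]$, the natural cubic spline has the second derivative of least $L^2$ norm. In terms of $f''$, the interpolation conditions amount to

$$\int_a^b f''(t)B_i(t)\,dt=d_i,\qquad i=1,\dots,N.$$

Here $d_i$ is the second divided difference of the data at $t_i,t_{i+1},t_{i+2}$, and $B_i$ is a suitably scaled hat function with support $[t_i,t_{i+2}]$ and peak at $t_{i+1}$. Our proofs do not depend on the scaling.

The natural spline need not be convex where the data are convex, or concave where they are concave. Micchelli, Smith, Swetits, and Ward [8] imposed these properties as constraints and reduced the resulting problem to $N$ nonlinear equations. Irvine, Marin, and Smith [7] introduced a Newton-type method for these equations and conjectured that it converges quadratically. The equations need not be differentiable at their solution, so the classical theory does not apply. The conjecture was proved by Dontchev, Qi, Qi, and Yin [4, Theorem 2.4], and our purpose is to give a simpler proof of their theorem.

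We first describe the problem and the method. As in [4], we assume throughout that

$$d_i\ne0,\qquad i=1,\dots,N.$$

Put $d_0:=d_1$ and $d_{N+1}:=d_N$. Assign the interval $[t_j,t_{j+1}]$ to $\Omega_1$ if $d_{j-1}$ and $d_j$ are both positive, to $\Omega_2$ if both are negative, and to $\Omega_3$ otherwise. The shape-preserving interpolation problem is

$$\min\|f''\|_2\quad\text{subject to}\quad f(t_i)=y_i\ \text{ for all } i,\quad f''\ge0\text{ on }\Omega_1,\quad f''\le0\text{ on }\Omega_2. \tag{1}$$

For $\lambda\in\mathbf R^N$ let $u_\lambda:=\sum_{l=1}^N\lambda_lB_l$ and

$$P(\lambda,t):=\begin{cases}1&\text{if } t\in\Omega_1\text{ and }u_\lambda(t)>0,\\ 1&\text{if } t\in\Omega_2\text{ and }u_\lambda(t)<0,\\ 1&\text{if } t\in\Omega_3,\\ 0&\text{otherwise.}\end{cases}$$

The values of $P$ at the nodes affect no integral, and we disregard them. By [8, Theorem 4.3], the solution of (1) satisfies $f''=P(\lambda,\cdot)\,u_\lambda$, where $\lambda$ solves

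$$F(\lambda)=d,\qquad F_i(\lambda):=\int_a^bP(\lambda,t)u_\lambda(t)B_i(t)\,dt, \tag{2}$$

and $d=(d_1,\dots,d_N)^T$. Let $M(\lambda)$ be the symmetric matrix with entries $\int_a^bP(\lambda,t)B_i(t)B_j(t)\,dt$. Then

$$v^TM(\lambda)w=\int_a^bP(\lambda,t)u_v(t)u_w(t)\,dt,\qquad F(\lambda)=M(\lambda)\lambda. \tag{3}$$

The method of [7] is $M(\lambda^k)(\lambda^{k+1}-\lambda^k)=d-F(\lambda^k)$. As noted there, this is the same as

$$M(\lambda^k)\lambda^{k+1}=d. \tag{4}$$

Andersson and Elfving [1] established the conjecture under an extra condition which, according to [4], amounts to smoothness of $F$. For convex data, Dontchev, Qi, and Qi obtained superlinear convergence in [2] and quadratic convergence in [3]. The general proof in [4] has four parts:

- $F$ is strongly semismooth, which is deduced from [3, Proposition 2.4].
- $M(\lambda)$ belongs to Clarke's generalized Jacobian $\partial F(\lambda)$.
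- Every element of the generalized Jacobian at the solution is positive definite.
- The convergence theorem of Qi and Sun [10] then applies.

Semismoothness of wider classes of integral functions was later studied in [9, 11], and a related method for convex interpolation networks was analyzed in [14].

We work directly with (4). The error after one step is governed by the set on which $P(\lambda^k,\cdot)$ differs from its value at the solution, and a single estimate of that set gives both the invertibility of $M(\lambda^k)$ and the quadratic rate. We do not need, and do not reprove, the statements of [4] about $\partial F$.

The ingredients have precedents. Lemma 2.1 is the positive definiteness argument of [7, p. 138] and [4, Lemma 2.3], which we give in full for the one matrix we need. Bounding a Newton remainder pointwise, and getting a rate from the measure of the set where the solution is small but nonzero, is a technique from Newton methods in function spaces; see Ulbrich [13], and also [6, 12]. There the bound on the measure is a hypothesis. Here it holds automatically, with the exponent needed for order two, and it also controls the matrices, although $M$ may be discontinuous at the solution. We know of no earlier proof of the theorem along these lines.

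Section 2 contains the whole proof of the local theorem. Section 3 treats the damped method of [4], and section 4 gives two examples.

## 2. Local quadratic convergence

We measure vectors by

$$\|v\|:=\max_{a\le t\le b}|u_v(t)|.$$

This is a norm on $\mathbf R^N$ because $u_v(t_{i+1})=v_iB_i(t_{i+1})$. Quadratic convergence does not depend on the choice of norm. Fix a solution $\lambda^*$ of (2), and write $u^*$, $P^*$, $M^*$ for $u_{\lambda^*}$, $P(\lambda^*,\cdot)$, $M(\lambda^*)$.

**Lemma 2.1.** *There is $\mu>0$ such that $v^TM^*v\ge\mu\|v\|^2$ for all $v\in\mathbf R^N$.*

*Proof.* Let $A:=\{t\mid P^*(t)=1\}$, so that $v^TM^*v=\int_Au_v^2\,dt$. It suffices to show that this integral vanishes only for $v=0$. Suppose that $u_v=0$ almost everywhere on $A$, and fix $i$. Since $\int_Au^*B_i\,dt=d_i\ne0$, the set $A$ meets $[t_i,t_{i+1}]$ or $[t_{i+1},t_{i+2}]$ in a set of positive measure. The function $u_v$ is affine on that interval, so it vanishes on all of it. In particular $u_v(t_{i+1})=0$, that is, $v_i=0$. $\square$

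**Lemma 2.2.** *There is $C>0$ such that, for all $\lambda,v\in\mathbf R^N$ and with $\varepsilon:=\|\lambda-\lambda^*\|$,*

$$v^TM(\lambda)v\ge(\mu-C\varepsilon)\|v\|^2, \tag{5}$$

$$|v^T(M^*-M(\lambda))\lambda^*|\le C\varepsilon^2\|v\|. \tag{6}$$

*Proof.* Consider the set

$$S:=\{t\in[a,b]\mid 0<|u^*(t)|\le\varepsilon\}.$$

Its part in $[t_j,t_{j+1}]$ has measure at most $2\varepsilon/|m|$ if $u^*$ has slope $m\ne0$ there, and at most $(t_{j+1}-t_j)\varepsilon/|c|$ if $u^*$ is a constant $c\neq0$ there. That part is empty if $u^*$ is identically zero there. Summing over $j$, we get $\operatorname{meas}S\le C\varepsilon$ with $C>0$ independent of $\varepsilon$.

Write $P:=P(\lambda,\cdot)$ and let $\chi_S$ be the characteristic function of $S$. We claim that

$$P^*-P\le\chi_S,\qquad |(P^*-P)u^*|\le\varepsilon\chi_S. \tag{7}$$

Only points with $P(t)\ne P^*(t)$ need checking. Such a point lies in $\Omega_1\cup\Omega_2$, and $0$ belongs to the closed interval with endpoints $u_\lambda(t)$ and $u^*(t)$. Hence

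$$|u^*(t)|\le|u^*(t)-u_\lambda(t)|\le\varepsilon.$$

If $u^*(t)\ne0$, then $t\in S$ and (7) holds. If $u^*(t)=0$, then $P^*(t)=0$ and (7) holds again.

Now multiply the first inequality in (7) by $u_v^2$, multiply the second by $|u_v|$, and integrate. By (3),

$$v^T(M^*-M(\lambda))v\le C\varepsilon\|v\|^2,\qquad |v^T(M^*-M(\lambda))\lambda^*|\le C\varepsilon^2\|v\|.$$

The second bound is (6), and the first gives (5) by Lemma 2.1. $\square$

**Theorem 2.3.** *Suppose that all $d_i$ are nonzero, let $\lambda^*$ solve (2), and put $K:=2C/\mu$. If $\|\lambda^0-\lambda^*\|<1/K$, then every matrix $M(\lambda^k)$ in (4) is positive definite, so the method is well defined. Moreover, $\lambda^k\to\lambda^*$ and*

$$\|\lambda^{k+1}-\lambda^*\|\le K\|\lambda^k-\lambda^*\|^2,\qquad k=0,1,\dots.$$

*Proof.* Suppose that $\varepsilon:=\|\lambda^k-\lambda^*\|<1/K$. Then $\mu-C\varepsilon>\mu/2$, so $M(\lambda^k)$ is positive definite by (5) and $\lambda^{k+1}$ is uniquely defined. Since $M(\lambda^k)\lambda^{k+1}=d=M^*\lambda^*$, the error $v:=\lambda^{k+1}-\lambda^*$ satisfies

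$$M(\lambda^k)v=(M^*-M(\lambda^k))\lambda^*. \tag{8}$$

Taking the inner product with $v$ and using (5) and (6), we find

$$\tfrac{\mu}{2}\|v\|^2\le v^TM(\lambda^k)v\le C\varepsilon^2\|v\|.$$

Thus $\|v\|\le K\varepsilon^2<1/K$, and the argument applies again to $\lambda^{k+1}$. By induction, $K\|\lambda^k-\lambda^*\|\le(K\|\lambda^0-\lambda^*\|)^{2^k}\to0$. $\square$

*Remark 2.4.* The delicate case is that of an interval in $\Omega_1\cup\Omega_2$ on which $u^*\equiv0$. There $P$ can jump from $0$ to $1$ under arbitrarily small changes of $\lambda$. The jump does not affect (6), where it is multiplied by $u^*=0$. It does no harm in (5), because it can only increase the quadratic form. This is why the zeros of $u^*$ can be left out of $S$.

## 3. Global convergence

The estimates above also give a direct proof of the global result [4, Theorem 3.3]. The merit function of [4] is

$$L(\lambda):=Q(\lambda)-d^T\lambda,\qquad Q(\lambda):=\tfrac12\int_a^bP(\lambda,t)u_\lambda(t)^2\,dt=\tfrac12\lambda^TM(\lambda)\lambda.$$

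For fixed $t$, the quantity $\frac12Pu_\lambda^2$ is one of $\frac12\max\{x,0\}^2$, $\frac12\min\{x,0\}^2$, $\frac12x^2$, evaluated at $x=u_\lambda(t)$. Each of these functions is convex and has a 1-Lipschitz derivative. Hence $L$ is convex and continuously differentiable, and $\nabla L=F-d$. Let $|\cdot|$ denote the Euclidean norm and $\Lambda$ the largest eigenvalue of the Gram matrix of the $B_i$. Then

$$L(\lambda+s)\le L(\lambda)+\nabla L(\lambda)^Ts+\tfrac{\Lambda}{2}|s|^2,\qquad 0\le s^TM(\lambda)s\le\Lambda|s|^2. \tag{9}$$

**Proposition 3.1.** *If all $d_i$ are nonzero, then the sublevel sets of $L$ are bounded and (2) has exactly one solution.*

*Proof.* Suppose that $L(\lambda^k)\le c$ and $|\lambda^k|\to\infty$. Passing to a subsequence, let $\lambda^k/|\lambda^k|\to v\ne0$. The function $Q$ is continuous, nonnegative, and positively homogeneous of degree two. Dividing $L(\lambda^k)\le c$ by $|\lambda^k|^2$ therefore gives $Q(v)=0$, and dividing it by $|\lambda^k|$ gives $d^Tv\ge0$.

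The equality $Q(v)=0$ means that $u_v\le0$ on $\Omega_1$, $u_v\ge0$ on $\Omega_2$, and $u_v=0$ on $\Omega_3$. If $d_i>0$, then $[t_i,t_{i+1}]$ lies in $\Omega_1$ or $\Omega_3$, so $v_i\le0$. Likewise, $d_i<0$ implies $v_i\ge0$. Since $v\ne0$ and no $d_i$ vanishes, $d^Tv<0$, a contradiction.

Thus $L$ attains its minimum, and the solutions of (2), being the minimizers of $L$, form a nonempty convex set. Every solution is a fixed point of (4), so Theorem 2.3 shows that every solution is isolated. The set is therefore a single point. $\square$

The following is the algorithm of [4] with zero stopping tolerance.

**Algorithm 3.2.**

(S.0) Fix $\rho\in(0,1)$ and $\sigma\in(0,1/2)$. Take any $\lambda^0\in\mathbf R^N$ and set $k:=0$.

(S.1) Put $g^k:=F(\lambda^k)-d$ and $\delta_k:=|g^k|$. Stop if $\delta_k=0$.

(S.2) Solve $(M(\lambda^k)+\delta_kI)s^k=-g^k$.

(S.3) Let $\tau_k$ be the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ for which

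$$L(\lambda^k+\tau s^k)-L(\lambda^k)\le\sigma\tau\,(g^k)^Ts^k. \tag{10}$$

(S.4) Put $\lambda^{k+1}:=\lambda^k+\tau_ks^k$, increase $k$ by one, and go to (S.1).

The first half of the next proof is the usual analysis of the Armijo rule. The second half shows that the unit step is accepted by means of a second-order expansion, as in Facchinei [5]; see also [15]. Here the expansion comes straight from (7).

**Theorem 3.3.** *Suppose that all $d_i$ are nonzero. For every $\lambda^0$, Algorithm 3.2 is well defined. Either it stops at the solution $\lambda^*$ of (2), or $\lambda^k\to\lambda^*$ and $\|\lambda^{k+1}-\lambda^*\|=O(\|\lambda^k-\lambda^*\|^2)$.*

*Proof.* If the algorithm stops, it does so at $\lambda^*$. Consider a step with $\delta_k>0$. We drop the index $k$ from $g,s,\delta$ and write $M:=M(\lambda^k)$. The eigenvalues of $M+\delta I$ lie in $[\delta,\Lambda+\delta]$, so $s$ is well defined and

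$$-g^Ts\ge\delta|s|^2,\qquad -g^Ts\ge\frac{\delta^2}{\Lambda+\delta}.$$

By (9) and the first of these bounds, (10) holds whenever $0<\tau\le\delta/\Lambda$. Hence $\tau_k\ge\min\{1,\rho\delta/\Lambda\}$, and

$$L(\lambda^k)-L(\lambda^{k+1})\ge\sigma\min\Big\{1,\frac{\rho\delta}{\Lambda}\Big\}\frac{\delta^2}{\Lambda+\delta}.$$

Assume that the algorithm never stops. The right side is a positive increasing function of $\delta$, and $L$ is bounded below, so $\delta_k\to0$. By Proposition 3.1, the iterates are bounded and $\lambda^*$ is their only possible cluster point. Therefore $\lambda^k\to\lambda^*$.

Now let $k$ be large, and put $h:=\lambda^k-\lambda^*$ and $\varepsilon:=\|h\|>0$. By (6),

$$g=Mh+(M-M^*)\lambda^*=Mh+O(\varepsilon^2).$$

Hence $\delta=O(\varepsilon)$ and $(M+\delta I)(h+s)=Mh+\delta h-g=O(\varepsilon^2)$. From (5) we conclude that

$$h+s=O(\varepsilon^2). \tag{11}$$

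It remains to show that $\tau_k=1$. Using $d=M^*\lambda^*$, we expand

$$L(\lambda^k)-L(\lambda^*)=\tfrac12h^TMh+h^T(M-M^*)\lambda^*+\tfrac12\int_a^b\big(P(\lambda^k,t)-P^*(t)\big)u^*(t)^2\,dt.$$

The second term is $O(\varepsilon^3)$ by (6). So is the third, by (7), because $|u^*|\le\varepsilon$ on $S$. Next, (9) at $\lambda^*$ and (11) give $L(\lambda^k+s)-L(\lambda^*)=O(\varepsilon^4)$. Finally, $g^Ts=-h^TMh+O(\varepsilon^3)$. Together these yield

$$L(\lambda^k+s)-L(\lambda^k)-\sigma g^Ts=-(\tfrac12-\sigma)h^TMh+O(\varepsilon^3).$$

For large $k$ this is negative, since $h^TMh\ge\mu\varepsilon^2/2$ by (5). Thus $\tau_k=1$, and (11) is the asserted rate. $\square$

## 4. Examples

Both examples are computed by hand. We take $t_i=i-1$ and hat functions of height one, with $d$ scaled to match, so that $d_i=y_{i+2}-2y_{i+1}+y_i$ and $\|\cdot\|$ is the maximum norm. All $d_i$ are positive, so $\Omega_1=[a,b]$.

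*Example 4.1.* Let $N=4$ and $d=(\frac23,\frac16,\frac16,\frac23)^T$. Then $\lambda^*=(1,0,0,1)^T$, and $u^*$ vanishes on $[2,3]$. Since

$$F_2(1,0,\eta,1)=\tfrac16+\tfrac16\max\{\eta,0\},$$

the function $F$ is not differentiable at $\lambda^*$. The matrix $M$ is discontinuous there as well: its $(2,3)$ entry is $0$ at $\lambda^*$ and $\frac16$ at $(1,0,\eta,1)^T$ for every $\eta>0$. Nevertheless $\operatorname{meas}S=4\varepsilon$ for $\varepsilon<1$, and Theorem 2.3 applies with $C=4$.

*Example 4.2.* Let $N=3$ and $d=(\frac{13}{24},\frac1{12},\frac{13}{24})^T$. Then

$$\lambda^*=\begin{pmatrix}1\\-1\\1\end{pmatrix},\qquad M^*=\frac1{24}\begin{pmatrix}15&2&0\\2&2&2\\0&2&15\end{pmatrix}.$$

Start near $\lambda^*$ with $\lambda_1^0=\lambda_3^0$, a symmetry that (4) preserves. Let $\frac32+\eta_k$ be the zero of $u_{\lambda^k}$ in $[1,2]$, and suppose that $\eta_0\ne0$. The right side of (8) is $\eta_k^2(\frac12,1,\frac12)^T+O(|\eta_k|^3)$, and $M(\lambda^k)=M^*+O(|\eta_k|)$. Hence

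$$\lambda^{k+1}-\lambda^*=\tfrac{\eta_k^2}{11}(-12,156,-12)^T+O(|\eta_k|^3),\qquad \eta_{k+1}=\tfrac{36}{11}\eta_k^2+O(|\eta_k|^3).$$

It follows that $\|\lambda^{k+1}-\lambda^*\|/\|\lambda^k-\lambda^*\|^2\to108/143$. The order of convergence in Theorem 2.3 is therefore best possible.
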